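# WIDTH OR CONTEXT? THE SHARP RISK EXPONENT OF ONE SOFTMAX HEAD IN EMBODIED IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner can infer a hidden task from a demonstrator whose responses follow a different feature map. For linear attention, Anonymous (2027) showed that exact prediction requires a representation width between $r$ and $2r$, where $r$ is the learner's feature rank. We determine how far one softmax head can relax this requirement with $n$ demonstrations. We assume bounded features, inputs with a constant coordinate, and learner features with a bounded density in dimension $r\ge2$. The demonstrator's features must surround the origin and span the learner's directions. We also assume either label noise or a support condition that holds, for example, for unit-norm demonstrator features. Weights are unrestricted and may depend on $n$. For every fixed width $m\ge2$, the optimal risk is then

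$$n^{-\min(m,r)/r+o(1)}.$$

Three conclusions follow in this setting. **(i)** Width two suffices for vanishing risk, and width $r$ gives the parametric exponent, even where linear attention has constant risk at every width below $2r$. **(ii)** The exponent does not depend on the overlap between demonstrator and learner. **(iii)** No head of the same width has a better exponent, even with separate, arbitrary measurable key and query encoders.

## 1 INTRODUCTION

In embodied in-context learning (ICL), a *demonstrator* and a *learner* face the same hidden condition but respond to it differently. Anonymous (2027) models the condition by a vector $\beta$ and the two responses by $\beta^\top f(x)$ and $\beta^\top g(x)$. A shared encoder of width $m$ supplies the keys and queries of a linear-attention head. When the learner is representable and its task directions are accessible, their Proposition 1 gives exact infinite-context prediction if and only if

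$$m\ \ge\ 2r-\dim\big(\mathcal R(\mathbb E[fg^\top])\cap\mathcal R(\mathbb E[gg^\top])\big). \tag{1}$$

Here $\mathcal R$ denotes column space and $r=\operatorname{rank}\mathbb E[gg^\top]$.

Equation (1) charges $r$ coordinates for describing the learner and up to $r$ more for reading the demonstrator. It does not say whether either charge survives under softmax attention, or whether a longer context can pay for missing coordinates. Rank arguments cannot decide this, because a narrow softmax head can produce attention matrices of large rank. Counting dimensions is also insufficient, because a nonlinear encoder can pack many numbers into one.

We answer both questions for one softmax head with a learned output gain. We assume bounded features, a bounded learner density in dimension $r\ge2$, a convex form of accessibility, and a condition that keeps demonstrations from being locally noise-free (Section 3.2). Weights may be arbitrarily large. Our analysis gives three findings.

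**(i) Context can replace width.** For $2\le m\le r$, the optimal risk is $n^{-m/r+o(1)}$. The construction uses running sums of demonstrations to trace $m$ long curves. A query picks one point on each curve, and these points combine to give its target.

**(ii) Reading the demonstrator takes no extra coordinate.** A shared encoder must give each input a single code that works both as a key and as a query. We arrange inputs in levels of geometrically decreasing probability, each supplying the keys for the level before it. Only the last level goes unserved, and its probability is at most $1/n$.

**(iii) The exponent is optimal.** Accurate attention must be spread over many demonstrations. We prove that $n$ keys in $\mathbb R^m$ support only about $n^{m/2}$ attention patterns that differ by more than their own noise level.

## 2 RELATED WORK

**Width in Linear-Attention ICL.** Kim & Suzuki (2024) study a two-layer encoder followed by linear attention when $f=g$. Anonymous (2027), the closest work and the source of our model, allows $f\ne g$ and proves Equation (1). Letey et al. (2026) identify an error floor for linear attention on nonlinear teachers. We keep the shared encoder, change the head to softmax, and study finite contexts.

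**Capacity of Softmax Heads.** Chen et al. (2024) characterize the optimal single-head loss for in-context linear regression with linear key and query maps. Amsel et al. (2024) prove rank lower bounds when keys are linear projections of the input. Sanford et al. (2023) allow nonlinear encoders and use neighborly polytopes for sparse averaging, where the target is a function of the given sequence. Edelman et al. (2022) bound covering numbers through weight norms. Our covering bound has no norm restriction. We know of no earlier determination of the risk exponent for a learned encoder narrower than the task rank.

**Geometric Counting and Random Codes.** Our lower bound builds on the sampling method of Clarkson & Shor (1989), Seidel's (1995) proof of the asymptotic upper bound theorem, and shallow cuttings (Matoušek, 1992). Shallow packing bounds (Dutta et al., 2016) are the analogue for uniform weights on halfspaces. Softmax weights occupy many scales at once, which requires the weighted count in Lemma 3. Trading dimension for precision along a folded curve goes back to Shannon (1949). Sums of random Gaussian codewords appear in sparse regression codes (Venkataramanan et al., 2014). Here the codebook must also be assembled from the very inputs that it encodes.

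## 3 WIDTH AND CONTEXT IN EMBODIED ICL

### 3.1 From Linear to Softmax Attention

Inputs follow a law $\mathbb P$ on $\mathbb R^d$ with finite second moment. Their last coordinate equals one, which gives ReLU neurons a bias. Let $f,g:\mathbb R^d\to\mathbb R^k$ be bounded and measurable. The demonstrations and target are

$$y_i=\beta^\top f(x_i)+\nu_i\quad(1\le i\le n),\qquad y_q=\beta^\top g(x_q),\qquad \mathbb E[\beta\beta^\top]=I_k .$$

The inputs, task and noises are independent. Each $\nu_i$ has mean zero and variance $\sigma^2\ge0$. The responses of Anonymous (2027) correspond to $\sigma=0$.

The encoder $h:\mathbb R^d\to\mathbb R^m$ is a two-layer ReLU network with any finite number of neurons. With $W\in\mathbb R^{m\times m}$ and a gain $c\in\mathbb R$, the prediction is

$$\widehat y=c\sum_{i=1}^np_iy_i,\qquad p_i=\frac{\exp(h(x_i)^\top Wh(x_q))}{\sum_j\exp(h(x_j)^\top Wh(x_q))}.$$

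Its risk is

$$\mathbb E(\widehat y-y_q)^2=\mathbb E\Big[\Big\|c\sum_ip_if(x_i)-g(x_q)\Big\|^2+\sigma^2c^2\|p\|_2^2\Big]. \tag{2}$$

Let $\mathcal L_n^*(m)$ be the infimum of this risk over $h$, $W$ and $c$.

### 3.2 Theoretical Analysis

Write $V=\mathcal R(\mathbb E[gg^\top])$ and $r=\dim V$. Let $S$ be the support of the law of $f(x)$.

> **Assumptions for the finite-context analysis**
>
> **(A1) Learner.** We have $r\ge2$, and $g(x)$ has a bounded Lebesgue density on $V$.
>
> **(A2) Accessibility.** We have $V\subseteq\operatorname{span}S$, and the origin is interior to $\operatorname{conv}S$ within $\operatorname{span}S$.
>
> **(A3) Fluctuation.** Either $\sigma>0$, or $0\notin S$ and $S\cap V$ is Lebesgue-null in $V$.

The inclusion in (A2) is the accessibility condition of Anonymous (2027) in our setting. The interior condition holds whenever $\mathbb Ef=0$. Assumption (A3) covers noiseless demonstrations with $\|f\|\equiv1$. None of these assumptions constrains the overlap in Equation (1).

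**Theorem 1 (Width–context law).** *Fix $\mathbb P,f,g,\sigma$ as in Section 3.1, and assume (A1).*

*(a) Under (A3), for each $m\ge1$ there is $C$ such that, for all large $n$,*
$$\mathcal L_n^*(m)\ge n^{-\min(m,r)/r}(\log n)^{-C}.$$
*The same bound holds for all logits $K(x_i)^\top Q(x_q)$ with measurable $K,Q:\mathbb R^d\to\mathbb R^m$.*

*(b) Under (A2), for each $m\ge2$ and $\delta>0$, and all large $n$,*
$$\mathcal L_n^*(m)\le n^{-\min(m,r)/r+\delta}.$$

Part (a) rests on a deterministic fact about softmax. For keys $K_1,\dots,K_n\in\mathbb R^m$, let $p(\theta)$ be the softmax of $(K_i^\top\theta)_{i\le n}$.

**Proposition 2 (Covering at the noise level).** *For each $m$ there are $C_m,n_m$ with the following property. For all $n\ge n_m$, all keys and all $c>0$, the set*
$$\mathcal A_c=\{c\,p(\theta):\theta\in\mathbb R^m,\ \|c\,p(\theta)\|_2\le1\}$$
*is covered by at most $n^{m/2}(\log n)^{C_m}$ balls of radius one in $\ell_1$.*

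The $\ell_2$ norm of the weights controls the noise in the output, and their $\ell_1$ distance controls the change in the output. A larger gain magnifies differences between patterns but excludes the concentrated ones. Proposition 2 gives one bound across all gains. Proofs appear in Appendix A.

## 4 CONSEQUENCES

We address three questions under (A1)–(A3).

**Q1: How much context replaces missing width?** For fixed $2\le m\le r$, reaching risk $\varepsilon$ takes $\varepsilon^{-r/m+o(1)}$ demonstrations as $\varepsilon\to0$. Within this range, halving the width squares the required context, up to subpolynomial factors.

**Q2: Do separate encoders help?** They do not improve the exponent for $m\ge2$. The lower bound allows separate key and query encoders, and the upper bound uses a shared one.

**Q3: How large is the gap to linear attention?** Let $u$ be uniform on $[-\sqrt3,\sqrt3]^r$, and let $v$ be independent and uniform on $\{\pm1\}^r$. Set

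$$x=(u,v,1),\qquad f(x)=(v,u),\qquad g(x)=(u,0),\qquad\sigma=0. \tag{3}$$

The overlap in Equation (1) is zero. Table 1 compares the two heads, with details in Appendix A.5.

Table 1: **Optimal risk in the noiseless example (3).**

| Width | Linear attention | One softmax head |
|---|---|---|
| $2\le m<r$ | at least $r-m/2$ for every $n$ | $n^{-m/r+o(1)}$ |
| $r\le m<2r$ | at least $r-m/2$ for every $n$ | $n^{-1+o(1)}$ |
| $m\ge2r$ | zero at infinite context | $n^{-1+o(1)}$ |

## 5 CONCLUSION

Under (A1)–(A3), one softmax head of width $m\ge2$ has optimal risk exponent $\min(m,r)/r$, whatever the overlap between demonstrator and learner. The result concerns representational power in fixed dimension. Its construction uses very large weights, and we do not show that training finds them. We leave open the exponent for a shared encoder of width one, for several heads, and for noiseless problems outside (A3).

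## A THEORETICAL DEFINITIONS AND PROOFS

### A.1 Conventions and cited results

**Notation.** We write $[n]=\{1,\dots,n\}$ and take $n$ large. Constants never depend on $n$, and $\widetilde O$ hides a constant power of $\log n$. In Appendix A.2, constants depend only on $m$.

**Chernoff bounds.** Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\mathbb Ee^X\le e^{(e-1)\mu}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}$. Hence each inequality in

$$\mu/2-T\le X\le2\mu+T \tag{4}$$

fails with probability at most $e^{-T}$.

**Shallow cuttings** (Matoušek, 1992). Take $n$ hyperplanes in general position in $\mathbb R^m$ and $1\le\kappa\le n$. The points with at most $\kappa$ hyperplanes below them can be covered by $O((n/\kappa)^{\lfloor m/2\rfloor})$ possibly unbounded simplices. The interior of each simplex meets at most $\kappa$ hyperplanes.

We use the dual form. For $n$ keys in general position, a *cut* is the index set of the keys in a halfspace. There are $O((n/\kappa)^{m/2})$ index sets of size at most $2\kappa$, called *containers*, such that every cut of size at most $\kappa$ lies in one of them. To obtain them, dualize the keys and list the hyperplanes that cross or lie below each simplex whose interior meets the covered region. Then repeat with the vertical direction reversed.

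**Purification** (Dvoretzky et al., 1951). Let $\mathbb P$ be atomless, let $\psi$ be an integrable map into a Euclidean space, and let $(\phi_b)$ be a finite measurable partition of unity. There is a measurable partition $(X_b)$ with $\int_{X_b}\psi\,d\mathbb P=\int\phi_b\psi\,d\mathbb P$ for every $b$.

**Approximation** (Hornik, 1991). Two-layer networks with biases and a bounded nonconstant activation are dense in $L^2$ of every finite measure. Applying this to $\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$ shows that our encoders are dense in $L^2(\mathbb P)$.

### A.2 Proof of Proposition 2

**Lemma 3 (Weighted vertex count).** *Let $H$ be a finite family of open halfspaces in $\mathbb R^{m+1}$. Suppose that any of their boundaries with a common point have linearly independent normals. Give each $e\in H$ a weight $w_e\in(0,1]$, fix $H_0\subseteq H$, and put*
$$\Sigma=\sum_{e\in H}w_e^{-1},\qquad\Sigma_0=\sum_{e\in H_0}w_e^{-1}.$$
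*Call a point on $m+1$ boundaries a vertex. Call it light if the halfspaces containing it have total weight at most $1/2$. At most $4(m+1)\Sigma_0^{1/2}\Sigma^{m/2}$ light vertices lie on a boundary from $H_0$.*

*Proof.* Write $e=\{y:N_e^\top y>b_e\}$, and let $B(v)$ index the boundaries through a vertex $v$. Choose a generic vector $\zeta$, so that every expansion $\zeta=\sum_{e\in B(v)}\alpha_eN_e$ has nonzero coefficients. Split $B(v)$ into $B^+(v)$ and $B^-(v)$ by their signs. Put $w(A)=\prod_{e\in A}w_e$.

Sample each $e$ independently with probability $w_e$. Let $\Pi$ be the complement of the union of the sampled halfspaces. A vertex $v$ *survives* if all of $B(v)$ is sampled and $v\in\Pi$. A light vertex survives with probability at least $w(B(v))/2$.

Suppose that $v$ survives and that $y\in\Pi$ lies on every boundary in $B^-(v)$. Then

$$\zeta^\top(y-v)=\sum_{e\in B^+(v)}\alpha_e(N_e^\top y-b_e)\le0,$$

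with equality only at $y=v$. Thus distinct survivors have distinct sets $B^-$. Replacing $\zeta$ by $-\zeta$ shows that they also have distinct sets $B^+$.

For $j\in[m+1]$, let $\mathcal V$ consist of the light vertices with $|B^-|=j$ and $B^-\cap H_0\ne\emptyset$. Then

$$\frac12\sum_{v\in\mathcal V}\frac{w(B^+(v))}{w(B^-(v))}\le\mathbb E\sum_{\substack{v\in\mathcal V\\ \text{surviving}}}w(B^-(v))^{-2}\le\sum_{\substack{|A|=j\\A\cap H_0\ne\emptyset}}w(A)^{-1}\le\Sigma_0\Sigma^{j-1}.$$

The same argument with $B^+$ gives

$$\frac12\sum_{v\in\mathcal V}\frac{w(B^-(v))}{w(B^+(v))}\le\Sigma^{m+1-j}.$$

Cauchy–Schwarz yields $|\mathcal V|\le2\Sigma_0^{1/2}\Sigma^{m/2}$. Summing over $j$ and over the two signs proves the lemma. □

*Proof of Proposition 2.* Every element of $\mathcal A_c$ has $\ell_1$ norm $c$. One ball suffices if $c\le1$, and the set is empty if $c>\sqrt n$. We therefore assume $1\le c\le\sqrt n$.

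It suffices to bound the size of a finite set $\mathcal P_0\subseteq\mathcal A_c$ whose pairwise $\ell_1$ distances exceed one. We may assume $|\mathcal P_0|\le n^m$, since the bound we prove then excludes subsets of size exactly $n^m$.

**Removing the normalization.** For $v=(\theta,t)\in\mathbb R^{m+1}$, put $a_i(v)=\exp(K_i^\top\theta-t)$. Define

$$\mathcal P=\Big\{\Big(1-\frac j{4c}\Big)a:\ a\in\mathcal P_0,\ 1\le j\le\lceil c\rceil\Big\}.$$

Its members have the form $a(v)$ and are at least $1/4$ apart. Also $c|\mathcal P_0|\le|\mathcal P|\le n^{m+1}$.

Keep their parameters $v$ fixed, and perturb the keys slightly into general position. The members still satisfy $\|a\|_2\le1$ and $\|a\|_1\le c$, and they remain at least $1/5$ apart. The vectors $(K_i,-1)$ now span $\mathbb R^{m+1}$.

**Random tests.** Put $q(u)=\max(u,1/c)$. For each power of two $u\in[n^{-3},1/2]$, fix containers for the parameter

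$$\kappa(u)=\min\Big(n,\Big\lceil\frac{36}{u\,q(u)}\Big\rceil\Big).$$

Give each index $i$ a total of $T=\lceil\log^2n\rceil$ independent uniform thresholds $U\in(0,1)$. The test $(i,U)$ *fires* at $v$ if $a_i(v)>U$. This condition defines an open halfspace in $\mathbb R^{m+1}$. Almost surely these halfspaces satisfy the independence condition in Lemma 3. Indeed, dependent normals with a common boundary point would force a fixed linear relation among the values $\log U$.

Let $N(Y,u)$ count the tests with $i\in Y$ and $U\in[u,2u)$. With probability tending to one, all of the following hold.

1. Distinct members of $\mathcal P$ fire distinct sets of tests.
2. For each member of $\mathcal P$, the fired tests satisfy $\sum q(U)\le4T$.
3. Every threshold exceeds $n^{-2}$.
4. For every cut or container $Y$ and every $u$ as above, $\frac12Tu|Y|-T\le N(Y,u)\le2Tu|Y|+T$.

For item 1, a given pair agrees on all tests with probability $\prod_i(1-|a_i-a_i'|)^T\le e^{-T/5}$. For item 2, the sum has mean at most $T\sum_i(a_i^2/2+a_i/c)\le3T/2$, so (4) applies. Item 3 fails with probability at most $T/n$. Item 4 follows from (4). There are $O(n^{m+1})$ cuts, so each union bound involves polynomially many events. Fix tests with these properties.

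**Passing to vertices.** Each member of $\mathcal P$ defines a nonempty polyhedron by the constraints $a_i(v)\ge U$ for its fired tests and $a_i(v)\le U$ for the others. Since the normals span, this polyhedron has a vertex. Choose one.

The tests fired at that vertex form a subset of those fired by the member. The two sets differ only among the $m+1$ tests that are tight at the vertex. By item 1, at most $2^{m+1}$ members choose the same vertex. By item 2, every chosen vertex is light for the weights $w=q(U)/(8T)$.

**Localizing a vertex.** Let $v$ be light, and choose the power of two $u$ for which its smallest tight threshold lies in $[u,2u)$. The cut $Y=\{i:a_i(v)\ge u\}$ contains all its tight indices.

Every test counted by $N(Y,u/2)$ fires at $v$ and has $q(U)\ge q(u)/2$. Items 3 and 4 give

$$\Big(\frac{Tu|Y|}4-T\Big)\frac{q(u)}2\le4T.$$

Hence $|Y|\le\kappa(u)$, and $Y$ lies in one of the containers for $u$.

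**Counting within a container.** Fix $u$ and one such container, and write $\kappa=\kappa(u)$. Let $H$ consist of its tests with $U\ge u$, and let $H_0$ consist of those with $U\in[u,2u)$.

By item 4, a range $[u',2u')$ with $u'\ge u$ contributes at most $(4Tu'\kappa+T)/q(u')$ to $\sum1/q(U)$. We have $u'\le q(u')$ and $1/q(u')\le1/q(u)\le\kappa$. Each range therefore contributes at most $5T\kappa$, and $\Sigma=\widetilde O(\kappa)$.

For the lowest range, use $u\kappa\le37/q(u)$ and $1/q(u)\le c$. Its contribution is at most $149Tc^2$, so $\Sigma_0=\widetilde O(c^2)$.

Lemma 3 bounds the number of light vertices assigned to this pair by $\widetilde O(c\kappa^{m/2})$. There are $O((n/\kappa)^{m/2})$ containers for each of $O(\log n)$ values of $u$. Thus

$$c|\mathcal P_0|\le|\mathcal P|=\widetilde O(c\,n^{m/2}).\qquad\square$$

### A.3 Proof of Theorem 1: necessity

Fix measurable $K,Q$ and a gain $c$, and denote the risk by $\varepsilon^2$. We may assume $c\ne0$, since otherwise the risk is the positive constant $\mathbb E\|g\|^2$.

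**Accuracy forces diffuse attention.** Fix the query. Put $e_i=\exp(K(x_i)^\top Q(x_q))$ and $z_i=cf(x_i)-g(x_q)$. The pairs $(e_i,z_i)$ are i.i.d., and the $z_i$ are bounded. The standard identity $Z^{-2}=\int_0^\infty te^{-tZ}dt$ and Fubini's theorem give

$$\mathbb E[p_1p_2z_1^\top z_2]=\int_0^\infty t\,\big\|\mathbb E[e_1z_1\exp(-te_1)]\big\|^2\big(\mathbb E\exp(-te_1)\big)^{n-2}dt\ge0.$$

All cross terms in $\mathbb E\|\sum_ip_iz_i\|^2$ are therefore nonnegative. Averaging over the query yields

$$\varepsilon^2\ge\mathbb E\sum_ip_i^2\big(\|cf(x_i)-g(x_q)\|^2+c^2\sigma^2\big). \tag{5}$$

We claim that there is $\sigma_0>0$, independent of $c$, for which

$$G=\{x:\operatorname{dist}(g(x)/c,S)^2+\sigma^2\ge\sigma_0^2\}$$

has probability at least $1/2$. If $\sigma>0$, take $\sigma_0=\sigma$. Otherwise put $d_0=\operatorname{dist}(0,S)>0$ and $c_0=2\sup\|g\|/d_0$.

- If $|c|\ge c_0$, then $\operatorname{dist}(g/c,S)\ge d_0/2$ everywhere.
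- If $|c|<c_0$, the densities of $g/c$ are uniformly bounded. As $\sigma_0\downarrow0$, the bounded sets $\{y\in V:\operatorname{dist}(y,S)<\sigma_0\}$ decrease to the null set $S\cap V$.

A sufficiently small $\sigma_0$ covers both cases. Equations (2) and (5) now imply

$$\mathbb E\Big[\mathbf 1_G(x_q)\Big(\Big\|c\sum_ip_if(x_i)-g(x_q)\Big\|^2+\sigma_0^2c^2\|p\|_2^2\Big)\Big]\le2\varepsilon^2. \tag{6}$$

In particular, $\varepsilon>0$.

**Widths $m\le r$.** Fix context inputs for which (6) holds conditionally. By Markov's inequality, a set of queries of probability at least $1/4$ satisfies

$$\Big\|c\sum_ip_if(x_i)-g(x_q)\Big\|\le3\varepsilon,\qquad\|cp\|_2\le\eta:=3\varepsilon/\sigma_0.$$

Apply Proposition 2 with gain $|c|/\eta$. For these queries, $cp$ lies in one of $\widetilde O(n^{m/2})$ balls of $\ell_1$ radius $\eta$. Since $f$ is bounded, $g(x_q)$ lies in one of equally many Euclidean balls of radius $O(\varepsilon)$. By (A1), each has probability $O(\varepsilon^r)$. Thus $1/4\le\widetilde O(n^{m/2})\,\varepsilon^r$, which is the claimed bound.

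**Widths $m>r$.** Since $\|p\|_2^2\ge1/n$, Equation (6) gives $\varepsilon^2\ge\sigma_0^2c^2/(4n)$. The triangle inequality gives $\varepsilon\ge(\mathbb E\|g\|^2)^{1/2}-|c|\sup\|f\|$. Together they imply $\varepsilon^2=\Omega(1/n)$. □

### A.4 Proof of Theorem 1: sufficiency

Extra coordinates can be set to zero, so assume $2\le m\le r$. Fix an integer $J\ge1$. We construct a head with risk $\widetilde O(n^{-m/r+1/J})$, where constants may depend on $J$. Taking $J>1/\delta$ then proves the claim. Set

$$\epsilon=\lceil n^{m/(2r)}\rceil^{-1},\quad D=\lceil\epsilon\sqrt n\rceil,\quad L=D/\epsilon,\quad M=\lceil\log^3n\rceil,\quad\lambda=n^{-1/J}.$$

Then $L$ is an integer, and

$$L\asymp\sqrt n,\qquad L^m\epsilon^r\asymp1,\qquad D^2/n\asymp\epsilon^2. \tag{7}$$

We first let the encoder randomize independently on each token. Step 7 removes this randomness.

**Step 1: Codes and visibility.** Put $R_l=M(M+1)^l$. We define sets $P_l\subset(-1,1)$ of $R_lL$ points for $0\le l\le J$. Choose $P_0$ arbitrarily. Given $P_l$, divide $-P_l$ into $R_l$ *zones* of $L$ consecutive points. Form $P_{l+1}$ from $-P_l$ by inserting $ML$ new points into the gap immediately below each zone.

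A *code* is a pair $(l,\tau)$ with $\tau\in P_l^m$, and $l$ is its *level*. For large $\Lambda$, represent it by

$$\big(\Lambda^{\tau_1+4l},\ \Lambda^{\tau_2-4l},\ \Lambda^{\tau_3},\dots,\Lambda^{\tau_m}\big)\in\mathbb R^m.$$

Choose $\eta\in(0,1)$ smaller than every positive sum of two points of $\bigcup_lP_l$. The nonzero entries of $W$ are

$$W_{21}=-\Lambda^{4-\eta},\qquad W_{12}=-\Lambda^{-4-\eta},\qquad W_{jj}=-\Lambda^{-\eta}\quad(j\ge3).$$

For a query $(l,\tau)$ and a key $(l',\tau')$, the logit is

$$-\Lambda^{-\eta}\Big(\Lambda^{\tau_1+\tau_2'+4(l+1-l')}+\Lambda^{\tau_2+\tau_1'-4(l+1-l')}+\sum_{j\ge3}\Lambda^{\tau_j+\tau_j'}\Big).$$

Let $j\mapsto j^*$ exchange 1 and 2 and fix the other indices. As $\Lambda\to\infty$, the logit tends to zero if

$$l'=l+1\quad\text{and}\quad\tau'_{j^*}\le-\tau_j\ \text{ for all }j. \tag{8}$$

Otherwise it tends to $-\infty$. Call the key *visible* when (8) holds. If some key is visible, attention converges to the uniform distribution on the visible keys.

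**Step 2: Labels and slots.** Number the points of $-P_l$ in increasing order by the lexicographically ordered pairs in $[R_l]\times[L]$. The *query label* of $(l,\tau)$ is $(z,t)$, where $(z_j,t_j)$ numbers $-\tau_j$. The $L^m$ codes with the same level and the same $z$ form a *block*. Fixing one coordinate $t_j$ within a block gives a *slice*.

In $P_{l+1}$, the points of $-P_l$ keep their numbers. All new points just below zone $a$ receive the number $(a,0)$. The *key label* of $(l+1,\tau')$ is $(a,s)$, where $(a_j,s_j)$ is the number thus given to $\tau'_{j^*}$. Condition (8) becomes

$$(a_j,s_j)\le(z_j,t_j)\quad\text{lexicographically, for all }j. \tag{9}$$

A *slot* is a set of level-$(l+1)$ codes with a common key label $(a,s)$ in which at most one $s_j$ is nonzero. It is a *base slot* if $s=0$ and a *fine slot* otherwise. Because $m\ge2$, a fine slot contains $M$ slices from distinct blocks. A base slot contains $M$ whole blocks, and hence $L$ disjoint families of $M$ such slices. Fix these families.

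Put $B=(m+1)R_J^m$. Give each fine slot the *size* $1/(BL)$. Give each base slot size $1/B$, except that the one with $a=(1,\dots,1)$ has size one. That slot is visible to every level-$l$ query, and the other sizes sum to at most one. The total size visible to a query labeled $(z,t)$ is therefore a deterministic number $Z_z(t)\in[1,2]$. At level $J$, set $Z_z(t)=1$. We suppress the level in block subscripts.

**Step 3: Random decoders.** Independently for every block $z$ and coordinate $j$, draw standard Gaussian vectors $\xi_0,\dots,\xi_D$ in $V$. Define

$$\gamma_{z,j}(s)=\sum_{b=0}^D(1-|\epsilon s-b|)_+\,\xi_b,\qquad\Gamma_z(t)=\sum_{j=1}^m\gamma_{z,j}(t_j),\qquad\Phi_z(t)=\frac{\Gamma_z(t)}{Z_z(t)}.$$

Let $u\in V$ satisfy $\|u\|\le\sup\|g\|$. A code *hits* $u$ if $\|\Phi_z(t)-u\|\le\epsilon$. Let $N_z(u)$ count the hits in block $z$. Set $\pi_z(t\mid u)=1/N_z(u)$ if $t$ hits $u$, and zero otherwise.

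**Lemma 4.** *Uniformly in $z,t,u$, we have $\mathbb E\,\pi_z(t\mid u)=\Omega(\epsilon^r/\log n)$.*

*Proof.* The vector $\Phi_z(t)$ is a centered isotropic Gaussian with coordinate variance in $[m/8,m]$. Thus $t$ hits $u$ with probability $\Theta(\epsilon^r)$.

Let $w(t)$ list the scalar coefficients of the Gaussian vectors in $\Gamma_z(t)$. Given $\Gamma_z(t)$, the vector $\Gamma_z(t')$ is an isotropic Gaussian with coordinate standard deviation

$$\rho=\min_\alpha\|w(t')-\alpha w(t)\|.$$

The $j$th part of $w(t)$ is a probability vector on the integers $b$, with mean $\epsilon t_j$. It is supported on at most two integers, each at distance less than one from that mean.

If $\epsilon|t_j-t_j'|\ge2$, the $j$th parts of $w(t)$ and $w(t')$ have disjoint supports, so $\rho\ge1/\sqrt2$. Otherwise, take the inner product of the $j$th part of $w(t')-\alpha w(t)$ with $(b-\epsilon t_j)_b$. It equals $\epsilon(t_j'-t_j)$. At most four indices contribute, and each has $|b-\epsilon t_j|<3$. Thus $\epsilon|t_j-t_j'|\le6\rho$. Combining the cases gives

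$$\rho\ge\tfrac16\min(1,\epsilon\|t-t'\|_\infty).$$

Given that $t$ hits $u$, another code $t'$ therefore hits $u$ with probability $O(\epsilon^r+\|t-t'\|_\infty^{-r})$. By (7) and $m\le r$,

$$\mathbb E[N_z(u)\mid t\text{ hits }u]=O\Big(1+L^m\epsilon^r+\sum_{b=1}^Lb^{m-1-r}\Big)=O(\log n).$$

Jensen's inequality for $1/N_z(u)$ completes the proof. □

By (A2), there are $f_1,\dots,f_I\in S$ and $\varrho>0$ such that $\operatorname{conv}\{f_i\}$ contains the centered ball of radius $2\varrho$ in $\operatorname{span}S$. The sets $A_i=\{x:\|f(x)-f_i\|\le\varrho\}$ have positive probability. Comparing support functions shows that

$$f_i'\in\operatorname{span}S,\ \ \|f_i'-f_i\|\le\varrho\ \text{ for all }i\quad\Longrightarrow\quad\{y\in V:\|y\|\le\varrho\}\subseteq\operatorname{conv}\{f_i'\}. \tag{10}$$

Define the *$i$-supply* of a set of codes as

$$\int_{A_i}\sum\pi_z(t\mid g(x))\,d\mathbb P(x),$$

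where the sum runs over that set. By Lemma 4 and (7), a slice has expected $i$-supply $\Omega(1/(L\log n))$. By (A1), its supply never exceeds $O(L^{m-1}\epsilon^r)=O(1/L)$. Hence, for a constant $\alpha_0>0$, its supply is at least $\alpha_0/(L\log n)$ with probability $\Omega(1/\log n)$.

Distinct blocks are independent. A family of $M$ slices from Step 2 therefore has total supply below $\alpha_0/(L\log n)$ with probability at most $\exp(-\Omega(\log^2n))$. There are only $\widetilde O(L)$ such families.

Summing Lemma 4 over $t$ also shows that a block contains a hit for $u$ with probability $\Omega(1/\log n)$. Level zero has at least $M$ blocks, so it misses any fixed $u$ with probability at most $n^{-2}$.

By union bounds, Markov's inequality and Gaussian tails, we can fix decoders with the following properties.

1. For every $i$, each fine slot has $i$-supply at least $\alpha_0/(L\log n)$, and each base slot has $i$-supply at least $\alpha_0/\log n$.
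2. The inputs for which no level-zero code hits $g(x)$ have probability at most $1/n$.
3. Every Gaussian vector used has norm at most $\log n$.

**Step 4: Writing decoders as visible sums.** Fix $l<J$. Let $\Delta_i$ be the backward difference in the zone index $a_i$, where a term with a zero zone index is taken to vanish. Assign to the fine slot with $s_j=s>0$ the coefficient

$$v=\Big(\prod_{i\ne j}\Delta_i\Big)\big[\gamma_{a,j}(s)-\gamma_{a,j}(s-1)\big],$$

using the curves of level $l$.

Fix $j$ and sum these coefficients over the slots visible to $(z,t)$. By (9), the differences telescope to $\gamma_{z,j}(t_j)+b_j(z)$, where

$$b_j(z)=-\gamma_{z,j}(0)+\sum_{\substack{a:\ a_j<z_j\\a_i=z_i\ (i\ne j)}}\big[\gamma_{a,j}(L)-\gamma_{a,j}(0)\big].$$

Assign to the base slot $(a,0)$ the coefficient $v=-(\prod_i\Delta_i)\sum_jb_j(a)$. The visible base coefficients sum to $-\sum_jb_j(z)$. Thus all visible coefficients together sum to $\Gamma_z(t)$.

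By property 3, fine coefficients have norm $O(\epsilon\log n)$ and base coefficients have norm $O(R_J\log n)$. Choose the gain

$$c=BDR_J\log^2n=\widetilde O(D).$$

Define the *target mean* of a slot to be $v/(c\cdot\text{size})\in V$. Since $L\epsilon=D$, every target mean has norm $O(1/\log n)$, which is at most $\varrho$ for large $n$.

**Step 5: The shared encoder.** On input $x$, draw a triple consisting of a level $l\ge1$, a block $z$ of that level, and an index $i\in[I]$. Each triple has probability $\lambda^l$. These probabilities sum to at most $JIR_J^m\lambda<1$, and with the remaining probability nothing is drawn. If $x\in A_i$ and the block contains a hit for $g(x)$, propose a code from $\pi_z(\cdot\mid g(x))$.

Put $\omega_l=\lambda^l/\log^2n$, and fix a slot at level $l$. Let $\mu_i$ be the probability that a random input proposes a code in this slot through index $i$. Property 1 gives $\mu_i\ge\omega_l\cdot\text{size}$.

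The conditional mean $f_i'$ of $f(x)$ over these proposals is within $\varrho$ of $f_i$. By (10), the slot's target mean is a convex combination $\sum_i\vartheta_if_i'$. Accept proposals through index $i$ with probability

$$\vartheta_i\,\omega_l\cdot\text{size}/\mu_i\le1.$$

The slot then has probability exactly $\omega_l\cdot\text{size}$, and the conditional mean of $f$ on it is exactly its target mean.

Reject proposals that lie in no slot. Send every input without an accepted proposal to level zero, using a code that hits $g(x)$ whenever one exists.

By property 2, the assigned code hits $g(x)$ except with probability at most $1/n$. Level $l$ has probability at most $\lambda^l$. For a query labeled $(z,t)$ at level $l<J$, a random key is visible with probability $\omega_{l+1}Z_z(t)\ge\omega_{l+1}$. Step 4 gives

$$c\,\mathbb E[f(x)\mid\text{the key of }x\text{ is visible}]=\frac{\Gamma_z(t)}{Z_z(t)}=\Phi_z(t). \tag{11}$$

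**Step 6: Risk.** The integrand in (2) is always $O(c^2)$. Queries at level $J$ and queries whose code misses therefore contribute $O(c^2/n)$.

Condition on any other query and its code, at level $l$. Let $N$ be the binomial number of visible keys. If $N\ge1$, Equation (11) bounds the limiting conditional risk, as $\Lambda\to\infty$, by $\epsilon^2+O(c^2/N)$. If $N=0$, the risk is $O(c^2)$. Moreover,

$$\mathbb E\frac1{N+1}\le\frac1{n\omega_{l+1}}.$$

There are finitely many codes, so a sufficiently large finite $\Lambda$ gives total risk at most

$$2\epsilon^2+O\Big(\frac{c^2}n+\sum_{l<J}\frac{\lambda^lc^2}{n\omega_{l+1}}\Big)=2\epsilon^2+\widetilde O\Big(\frac{D^2}{n\lambda}\Big)=\widetilde O\big(n^{-m/r+1/J}\big).$$

**Step 7: A deterministic ReLU encoder.** Expand the square in (2) and condition on all codes. The risk depends on the encoder only through the code probabilities and the conditional means of $f$, $\|f\|^2$ and $g$ given each code.

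The law $\mathbb P$ is atomless by (A1). Purification with $\psi=(1,f,\|f\|^2,g)$ therefore gives a deterministic finite-valued encoder with the same risk.

Approximate this encoder in $L^2(\mathbb P)$ by ReLU networks, keeping $n,W,c$ fixed. The integrand in (2) is bounded and continuous in the $n+1$ encoder outputs, so the risks converge. This proves the bound for $\mathcal L_n^*(m)$. □

### A.5 An example separating the two heads

In Equation (3), we have $V=\mathbb R^r\times\{0\}$, $\mathbb Ef=0$ and $\mathbb E[ff^\top]=I_{2r}$. The support $S$ avoids the origin and meets $V$ in finitely many points. Thus (A1)–(A3) hold, and Theorem 1 gives the softmax column of Table 1.

Linear attention predicts $n^{-1}\sum_iy_ih(x_i)^\top Wh(x_q)$. By Jensen's inequality, its risk at every $n$ is at least

$$\mathcal E=\mathbb E\|g-A_hWh\|^2,\qquad A_h=\mathbb E[fh^\top].$$

Let $Y=\mathcal R(A_h)$, so that $\dim Y\le m$. Let $e_1,\dots,e_{2r}$ be the coordinate vectors. Since $A_hWh$ takes values in $Y$,

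$$\mathcal E\ge\mathbb E\operatorname{dist}(g,Y)^2=\sum_{j\le r}\operatorname{dist}(e_j,Y)^2.$$

Each coordinate of $A_hWh$ also lies in the span of the coordinates of $h$. The contraction $\phi\mapsto\mathbb E[f\phi]$ maps that span onto $Y$ and maps $u_j$ to $e_{r+j}$. Hence

$$\mathcal E\ge\sum_{j\le r}\operatorname{dist}(e_{r+j},Y)^2.$$

Adding the two inequalities gives $2\mathcal E\ge2r-\dim Y\ge2r-m$. At $m=2r$, take $h=f$ and let $W$ send $(v,u)$ to $(u,0)$. Then $\mathcal E=0$, in agreement with Equation (1).
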